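\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\providecommand{\norm}[1]{\left\lVert#1\right\rVert}
\providecommand{\abs}[1]{\left\lvert#1\right\rvert}
\DeclareMathOperator{\diag}{diag}

\title[Weighting preserves structure distinctness]{A short proof that weighting preserves distinctness of unknown cluster structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62H30, 62H25, 15A42}
\keywords{dimension reduction, Gaussian mixture models, Fisher's subspace, Rayleigh quotient}

\begin{document}

\begin{abstract}
A transformation that prepares data for dimension reduction should not blur the clusters which are to be found afterwards. Nowakowska, Koronacki and Lipovetsky proposed to bring the data to isotropic position and then weight the observations. They bounded the resulting change in the average Fisher's eigenvalue by a first order perturbation analysis. We give a short and exact proof of their bound. It rests on two observations: (i) weighting turns the vector of scores along any direction by a small angle only, and (ii) Fisher's ratio changes by at most the sine of that angle. The argument involves no expansions and no eigenvectors, and it improves the bound by a factor of at least $2\sqrt{k}$, where $k$ is the number of clusters.
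\end{abstract}

\maketitle

\section{Introduction}

\subsection{State-of-the-art}

Isotropic transformation followed by weighting was used by Brubaker and Vempala \cite{BV} to learn mixtures of Gaussians. Nowakowska, Koronacki and Lipovetsky \cite{NKL} adapted the idea to dimension reduction. Their main result, Proposition 3.9 of \cite{NKL}, compares the structure distinctness $\bar\lambda^X$ of the original data with that of the transformed data $Z$:
\begin{equation}\label{eq:nkl}
  \abs{\bar\lambda^Z-\bar\lambda^X}\le \frac{1}{\sqrt n}\left(\frac{d}{\alpha}\left(\bar\lambda^X+\sqrt k\right)\right).
\end{equation}
The notation and the standing assumption \eqref{eq:sd} are recalled below. The derivation in \cite{NKL}, the only earlier one known to us, linearizes in turn the weights, the two scatter matrices and the eigenvalues of a generalized eigenproblem. It then estimates the first order term by Frobenius norms. The remainders are assumed to be negligible and are not bounded.

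Our approach comes from another line of work, in which canonical correlations are treated as cosines of angles between subspaces. Their sensitivity was studied by Bj\"orck and Golub \cite{BG}, Golub and Zha \cite{GZ}, and Knyazev and Argentati \cite{KA1,KA2}. The last two papers are the closest to this note. Lemma \ref{lem:angle} is a form of inequality (1.5) of \cite{KA2}, which is a special case of a bound for Rayleigh quotients in \cite{KA1}, and both papers give versions for subspaces. We claim no novelty for that lemma, for its proof, or for the use of the max-min principle. The contribution here is to notice that the elementary inequality for two vectors, together with Lemma \ref{lem:weights}, replaces the whole perturbation analysis behind \eqref{eq:nkl}.

\subsection{Model and notation}

Let $X=(x_1,\dots,x_n)^T\in\mathbb R^{n\times d}$ be a data set whose rows are divided into $k$ non-empty clusters, $2\le k\le d+1$. In \cite{NKL} the rows come from a Gaussian mixture, the clusters are balanced and $n\gg d$. The proof below needs none of these three conditions.

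Two orthogonal projectors act on $\mathbb R^n$. The \emph{centering operator} $F$ subtracts from each coordinate the mean of all coordinates. The \emph{hat matrix} $H$ replaces each coordinate by the mean over its cluster. For any data set $D\in\mathbb R^{n\times d}$ with the given partition, the rows of $FD$ are the deviations of the observations from the grand mean, and the rows of $HFD$ are the deviations of their cluster means from the grand mean. The \emph{total} and \emph{between cluster scatter matrices} are therefore
\begin{equation}\label{eq:scatter}
  T_D=(FD)^T(FD),\qquad B_D=(HFD)^T(HFD)=(FD)^TH(FD).
\end{equation}
When $T_D$ is positive definite, the eigenvalues $\lambda^D_1\ge\dots\ge\lambda^D_d\ge0$ of $T_D^{-1}B_D$ are called \emph{Fisher's eigenvalues}, and the \emph{structure distinctness coefficient} is
\begin{equation*}
  \bar\lambda^D=\frac1{k-1}\sum_{j=1}^{k-1}\lambda_j^D .
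\end{equation*}
As in \cite{NKL}, $T_X$ is taken to be positive definite. All norms are Euclidean norms of vectors.

\subsection{Concept}

A direction $a\in\mathbb R^d$ assigns a score to each observation, and the centered scores form the vector $FDa\in\mathbb R^n$. Fisher's ratio in direction $a$ is the squared cosine of the angle between this vector and the range of $H$. Weighting multiplies the scores by nearly equal numbers, so it hardly turns the vector and hardly changes the ratio. This holds uniformly in $a$, so it also holds for the max-min values of the ratio, which are Fisher's eigenvalues.

\subsection{Content}

Section \ref{sec:trans} recalls the transformation and bounds its effect on the scores. Section \ref{sec:dist} deduces \eqref{eq:nkl} and comments on the standing assumption. Section \ref{sec:conc} sums up.

\section{Data transformation}\label{sec:trans}

\subsection{Isotropic transformation}

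Let $M$ be a $d\times d$ matrix with $M^TT_XM=\mathbf I$. The choice in \cite{NKL} is $M=AL^{-1/2}$, where $T_X=ALA^T$ is the spectral decomposition. The isotropic data are
\begin{equation*}
  Y=(y_1,\dots,y_n)^T=FXM,
\end{equation*}
so that $FY=Y$ and $Y^TY=\mathbf I$. Taking the trace shows that the numbers $\norm{y_i}^2$ have mean $d/n$. The standing assumption of \cite[Subsection 3.3]{NKL} is that their standard deviation $s$ is smaller than this mean. We allow equality as well:
\begin{equation}\label{eq:sd}
  s\le\frac dn,\qquad\text{where}\quad s^2=\frac1n\sum_{i=1}^n\Bigl(\norm{y_i}^2-\frac dn\Bigr)^2 .
\end{equation}

\subsection{Weighting}

For a parameter $\alpha>0$ put $g(t)=\sqrt{1+t/\alpha}$. The weighted data of \cite{NKL} are
\begin{equation*}
  Z=WY,\qquad W=\diag(\omega_1,\dots,\omega_n),\qquad \omega_i=\frac{1}{g(\norm{y_i}^2)} .
\end{equation*}
Up to a common scale factor, $Z$ and $Y$ have nearly the same centered scores.

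\begin{lemma}\label{lem:weights}
The matrix $T_Z$ is positive definite. Moreover, with $c=g(d/n)$, every $a\in\mathbb R^d$ satisfies
\begin{equation*}
  \norm{Ya-cFZa}\le\varepsilon\norm{Ya},\qquad\text{where}\quad
  \varepsilon=\frac1{2\alpha}\max_i\abs{\norm{y_i}^2-\frac dn}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $a\neq0$ and $u=Ya$, so that $Fu=u\ne0$. Then $u^TFZa=u^TWu>0$. Hence $FZa\neq0$, and $T_Z$ is positive definite.

On $[0,\infty)$ we have $g\ge1$ and $0<g'\le1/(2\alpha)$, so
\begin{equation*}
  \abs{1-c\,\omega_i}=\frac{\bigl\lvert g(\norm{y_i}^2)-g(d/n)\bigr\rvert}{g(\norm{y_i}^2)}\le\varepsilon
  \qquad\text{for all } i.
\end{equation*}
Since $F$ does not increase norms, $\norm{u-cFWu}=\norm{F(\mathbf I-cW)u}\le\varepsilon\norm u$.
\end{proof}

\section{Structure distinctness}\label{sec:dist}

\subsection{Structure distinctness coefficient}

For non-zero $u\in\mathbb R^n$ put
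\begin{equation*}
  r(u)=\frac{u^THu}{u^Tu}.
\end{equation*}
This quantity is unchanged when $u$ is rescaled. By \eqref{eq:scatter}, Fisher's ratio $a^TB_Da/a^TT_Da$ equals $r(FDa)$.

The Courant--Fischer theorem \cite[Section 4.2]{HJ} states that the $j$-th largest eigenvalue of a real symmetric matrix $C$ is $\max_{\dim S=j}\min_{0\ne b\in S}b^TCb/b^Tb$, where $S$ runs over linear subspaces. Apply it to $C=T_D^{-1/2}B_DT_D^{-1/2}$, which is similar to $T_D^{-1}B_D$, and substitute $b=T_D^{1/2}a$. This gives the usual formula
\begin{equation}\label{eq:maxmin}
  \lambda_j^D=\max_{\substack{S\subset\mathbb R^d\\ \dim S=j}}\ \min_{0\ne a\in S} r(FDa).
\end{equation}
It remains to see how fast $r$ can vary.

\begin{lemma}[cf.\ \cite{KA1,KA2}]\label{lem:angle}
For non-zero $u,v\in\mathbb R^n$ we have $\abs{r(u)-r(v)}\le\norm{u-v}/\norm u$.
\end{lemma}

\begin{proof}
Let $p=u/\norm u$ and $q=v/\norm v$, and let $\theta\in[0,\pi]$ be the angle between them. The reflection $2H-\mathbf I$ is symmetric and preserves norms, so
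\begin{align*}
  2\abs{r(u)-r(v)}&=\abs{(p-q)^T(2H-\mathbf I)(p+q)}\\
  &\le\norm{p-q}\norm{p+q}=\sqrt{(2-2\cos\theta)(2+2\cos\theta)}=2\sin\theta .
\end{align*}
Finally, $\norm u\sin\theta$ is the distance from $u$ to the line spanned by $v$, which is at most $\norm{u-v}$.
\end{proof}

\subsection{Preservation under isotropic transformation}

We have $FYa=FX(Ma)$, and the invertible matrix $M$ permutes the $j$-dimensional subspaces of $\mathbb R^d$. Hence \eqref{eq:maxmin} gives
\begin{equation}\label{eq:iso}
  \lambda_j^Y=\lambda_j^X\qquad\text{for } j=1,\dots,d .
\end{equation}

\subsection{Effect of weighting}

We can now prove the main result.

\begin{proposition}\label{prop:main}
For every $\alpha>0$ and $j=1,\dots,d$,
\begin{equation}\label{eq:main}
  \abs{\lambda_j^Z-\lambda_j^X}\le\varepsilon\le\frac{s\sqrt n}{2\alpha}.
\end{equation}
In particular, under assumption \eqref{eq:sd},
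\begin{equation}\label{eq:final}
  \abs{\bar\lambda^Z-\bar\lambda^X}\le\frac{d}{2\alpha\sqrt n}
  \le\frac{1}{\sqrt n}\left(\frac{d}{\alpha}\left(\bar\lambda^X+\sqrt k\right)\right).
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:angle} to $u=Ya=FYa$ and $v=cFZa$. By Lemma \ref{lem:weights},
\begin{equation*}
  \abs{r(FZa)-r(FYa)}\le\varepsilon\qquad\text{for all } a\neq0 .
\end{equation*}
If two functions differ by at most $\varepsilon$ everywhere, then so do their max-min values. Thus \eqref{eq:maxmin} and \eqref{eq:iso} give the first inequality in \eqref{eq:main}. The second holds because each term $(\norm{y_i}^2-d/n)^2$ is at most the sum $ns^2$ of all such terms. Averaging over $j=1,\dots,k-1$ and using $s\le d/n$ and $\bar\lambda^X\ge0$ gives \eqref{eq:final}.
\end{proof}

This completes the proof of \eqref{eq:nkl}. The two remarks below are not needed for it, and serve to clarify the role of \eqref{eq:sd}.

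\begin{remark}\label{rem:example}
Without assumption \eqref{eq:sd}, inequality \eqref{eq:nkl} fails for some data sets, even with balanced clusters and $n\gg d$.
\end{remark}

\begin{proof}
Take $d=k=2$ and $\alpha=1/2$. Let one cluster consist of $m$ copies of $(1,1)$, $m$ copies of $(1,-1)$ and the outlier $(\sqrt{2m},0)$, and let the other be its negative. Then $T_X=\diag(8m,4m)$, so $\norm{y_i}^2$ equals $1/4$ for the two outliers and $3/(8m)$ otherwise. If the outliers are multiplied by $\rho$ relative to the other points, both scatter matrices stay diagonal and the distinctness coefficient is
\begin{equation*}
  \frac{(2m+\rho\sqrt{2m})^2}{2m(2m+1)(1+\rho^2)} .
\end{equation*}
For $X$ we have $\rho=1$, and for $Z$ we have $\rho^2\to2/3$ as $m\to\infty$. Hence $\bar\lambda^X\to1/2$ and $\bar\lambda^Z\to3/5$, while the right-hand side of \eqref{eq:nkl} tends to $0$.
\end{proof}

\begin{remark}\label{rem:gauss}
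Fix $\alpha$ and a mixture of $k$ non-degenerate Gaussians with positive mixing factors. Let $x_1,x_2,\dots$ be independent draws from it, clustered by component. Then almost surely $\abs{\bar\lambda^Z-\bar\lambda^X}=O((\log n)/n)$. In particular, \eqref{eq:nkl} holds for all large $n$, whether or not \eqref{eq:sd} does.
\end{remark}

\begin{proof}
We have $\mathbb E\exp(\gamma\norm{x_1}^2)<\infty$ for some $\gamma>0$, so Markov's inequality gives $\mathbb P(\gamma\norm{x_i}^2>2\log i)=O(i^{-2})$. By the Borel--Cantelli lemma, $\max_{i\le n}\norm{x_i}^2=O(\log n)$ almost surely. By the strong law of large numbers, the sample mean $\mu_X$ converges and $T_X/n$ tends to a positive definite matrix. Therefore
\begin{equation*}
  \max_{i\le n}\norm{y_i}^2=\max_{i\le n}\,(x_i-\mu_X)^TT_X^{-1}(x_i-\mu_X)=O\Bigl(\frac{\log n}{n}\Bigr).
\end{equation*}
The same bound follows for $\varepsilon$, and \eqref{eq:main} applies.
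\end{proof}

\section{Conclusions}\label{sec:conc}

The bound of \cite{NKL} follows from a Lipschitz estimate for the weights, an inequality for two vectors and the max-min principle. It holds for the exact weights and the exact eigenvalues, repeated or not, with $1/2$ in place of $\bar\lambda^X+\sqrt k$. The quantity $\varepsilon$ in \eqref{eq:main} does not involve the clusters. It can thus be computed from the raw data, and it bounds the distortion for all partitions at once. How well the principal components of $Z$ approximate Fisher's subspace is a separate question, examined by simulation in \cite{NKL} and not treated here.

\begin{thebibliography}{9}

\bibitem{BV}
S.~C. Brubaker, S.~S. Vempala, Isotropic PCA and affine-invariant clustering, arXiv:0804.3575 (2008).

\bibitem{NKL}
E.~Nowakowska, J.~Koronacki, S.~Lipovetsky, Dimension reduction for data of unknown cluster structure, arXiv:1407.7811 (2014).

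\bibitem{BG}
\AA.~Bj\"orck, G.~H. Golub, Numerical methods for computing angles between linear subspaces, Math. Comp. 27 (1973) 579--594.

\bibitem{GZ}
G.~H. Golub, H.~Zha, Perturbation analysis of the canonical correlations of matrix pairs, Linear Algebra Appl. 210 (1994) 3--28.

\bibitem{KA1}
A.~V. Knyazev, M.~E. Argentati, On proximity of Rayleigh quotients for different vectors and Ritz values generated by different trial subspaces, Linear Algebra Appl. 415 (2006) 82--95.

\bibitem{KA2}
A.~V. Knyazev, M.~E. Argentati, Majorization for changes in angles between subspaces, Ritz values, and graph Laplacian spectra, SIAM J. Matrix Anal. Appl. 29 (2006) 15--32, arXiv:math/0508591.

\bibitem{HJ}
R.~A. Horn, C.~R. Johnson, Matrix Analysis, 2nd ed., Cambridge University Press, 2013.

\end{thebibliography}

\end{document}
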